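# When the Choice of a Correct Learning Method Matters: A Classification of Universal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Noise-free classification with finitely many outputs is considered for families defined by constraints of a given kind, such as symmetry, monotonicity, or linear equations. On each data set of size $L$, the worst correct (consistent) method with values in the family is compared with the minimax method that knows the data set. Kinds of constraints that allow individual outputs to be fixed fall into three classes, according to what they express after outputs are restricted and merged. If monotonicity cannot be expressed, every correct method attains the minimax error $\eta$ up to a constant factor on a training set $O(\log(2/\eta))$ times larger. This bound is independent of $L$ and extends to all discrete distributions. If monotonicity can be expressed but Horn implication cannot, both factors are $O(\log L)$ for $\eta\ge 1/L$, and the factor in the error is sharp. If Horn implication can be expressed, the loss can be a power of $L$. The lower bounds concern the restricted and merged outputs; with two outputs, they concern the original ones. An exact criterion separating at most logarithmic from polynomial loss on the original outputs is proved for every kind of constraints.

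*Keywords*: computational learning theory, correct learning method, universal constraints, localization, complete cross-validation, polymorphism.

Vorontsov [1] proposed two sources of generalization that the complexity of a family does not reveal. One is the localizing ability of a learning method: on a particular task, a good method uses only a suitable part of the family. The other is prior knowledge, expressed by universal constraints in the sense of Zhuravlev and Rudakov [2]. He observed that the algebraic theory of such constraints explains how to build correct algorithms but not how well they generalize.

The two sources compete. Suppose an algorithm satisfies the constraints and fits the training set. How much better could one have done by choosing it carefully, with full knowledge of the objects to be classified? This paper answers the question in terms of the operations on outputs that preserve the constraints.

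The table summarizes the answer. The output set is finite, the target belongs to the family, and the constraints may fix individual outputs. Some method is assumed to have error at most $\eta$ on $l$ training objects, for every target. The constant $C$ depends only on the number of outputs, and training sets have size at most $L/2$.

| The constraints express | Examples | Correct methods with values in the family |
|---|---|---|
| neither monotonicity nor Horn implication | symmetries, linear equations, exclusion rules | all have error $\le C\eta$ on $Cl\ln(e/\eta)$ objects |
| monotonicity, but not Horn implication | monotonicity with Lipschitz conditions, two-literal clauses | all have error $\le C\eta\ln L$ on $Cl\ln L$ objects, if $\eta\ge1/L$ |
| Horn implication | closure rules | one may have error $\le CL^{-1/3}$ on one object and another error $\ge1/2$ on $L^{1/3}$ objects |

"Express" allows the restriction and merging of outputs described in Definition 3, and the last row refers to the resulting outputs. No bound on VC-dimension or entropy is assumed.

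Section 1 sets up the problem, and Section 2 reviews earlier results. Section 3 contains an information inequality used in both upper bounds. These bounds are proved in Sections 4 and 5. Section 6 gives the lower bounds and the classification, Theorem 10. Section 7 treats probability functionals and particular constraints.

## 1. THE LEARNING PROBLEM WITH UNIVERSAL CONSTRAINTS

Let $Y$ be a set of $q\ge2$ outputs. A *language* $\Gamma$ is any set of relations on $Y$. A *constraint* on an algorithm $u:X\to Y$ has the form $(u(x_1),\dots,u(x_r))\in\rho$, where $\rho\in\Gamma$ and the $x_i$ are objects of $X$. A *$\Gamma$-family* is the set of all solutions of a consistent system of constraints.

Fix a data set $X^L$ of $L$ objects, with repetitions allowed. The constraints may also involve objects outside it. We identify $X^L$ with $\{1,\dots,L\}$ and the family with the set $R\subseteq Y^L$ of its restrictions. The fraction of positions at which $u$ and $v$ differ is denoted by $d(u,v)$.

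**Definition 1.** An operation $F:Y^m\to Y$ is *admissible* (a polymorphism of $\Gamma$) if every relation of $\Gamma$ is closed under the coordinatewise action of $F$. A subset of $Y^L$ is *closed* if it is closed under all admissible operations.

Admissible operations are closed under composition and identification of arguments. The restrictions of $\Gamma$-families are exactly the nonempty closed sets [3, 4]. One direction is immediate. For the other, let $R=\{r_1,\dots,r_N\}$ be closed. The admissible operations of $N$ arguments form a $\Gamma$-family on $X=Y^N$, and its restriction to the objects $(r_1(i),\dots,r_N(i))$, $i\le L$, is $R$.

A *learning method* $\mu$ maps a training subset and the values of the target $f\in R$ on it to a vector in $Y^L$. It may be randomized and may depend on $R$. We call it *correct* if it always returns an element of $R$ that agrees with $f$ on the training subset. The complete cross-validation functional $Q_c^l(\mu,f)$ is its expected frequency of errors on the other $L-l$ objects, averaged over all training subsets of size $l$.

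**Definition 2.** The *minimax error* and the *worst correct error* of $R$ are

$$M(l)=\min_{\mu}\max_{f\in R}Q_c^l(\mu,f),\qquad W(n)=\max_{\mu\text{ correct}}\max_{f\in R}Q_c^n(\mu,f).$$

The gap between them is our measure of what localization can gain on the given data set.

A language *has constants* if it contains all relations $\{c\}$, $c\in Y$. Its admissible operations then satisfy $F(y,\dots,y)=y$. Adding constants only enlarges the collection of families, so upper bounds for the enlarged language apply to the original one.

**Definition 3.** Let $B\subseteq Y$ be closed, and let $\theta$ be a congruence of $B$, that is, an equivalence preserved by all admissible operations. The *factor* $B/\theta$ is the language of all relations on $B/\theta$ preserved by the induced operations. A two-element factor is *monotone* if every induced operation is monotone. It is *conjunctive* if, for one naming of its elements as $0$ and $1$, every induced operation is a conjunction of some of its arguments.

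The admissible operations of a factor are exactly the induced ones [3, 4]. For a language with constants, a two-element factor is monotone when it contains the relation $y_1\le y_2$. It is conjunctive when it contains the Horn implication $y_1\wedge y_2\Rightarrow y_3$.

## 2. EARLIER RESULTS

Learning under a known distribution was characterized by Benedek and Itai [5]. Ben-David, Lu, and Pál [6] asked how much knowledge of the distribution can save, and obtained constant factors in special cases such as thresholds. In general the saving is unbounded [7]. Golovnev, Pál, and Szörényi [8] determined it for coordinate projections. They also proved that every correct method is optimal within a factor of two for the family of all binary functions. This is the closest predecessor of Theorem 4.

Dughmi and Pour [9] treat arbitrary binary families. They compete only with errors certifiable from unlabeled data, use a particular method, and need a nearly quadratic increase in sample size. Rate optimality of empirical risk minimization is known under entropy assumptions [10] and, in the worst case over distributions, for group actions [11].

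Polymorphisms have been used to classify the testing of solutions of constraint systems [12] and to study efficient learning of the solution set itself [13]. Our three classes are those used by Larose and Tesson [14] to study the computational complexity of constraint satisfaction.

Several ideas in the proofs are borrowed: conditioning on random coordinates [15], bounding error by mutual information [16], random subproducts [17], amplifying unpredictability by combining independent copies [18], and block sensitivity [19].

We need three facts from the theory of finite algebras. Let $\Gamma$ have constants, and regard $Y$ with its admissible operations as an algebra. A *$B$-polynomial* is an admissible operation with some arguments fixed to elements of a closed set $B$. It acts on $Y$, on $B$, and on every $B/\theta$. Tame congruence theory [20] assigns a type from 1 to 5 to each covering pair of congruences of a finite algebra.

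**(A)** If $\Gamma$ has no monotone factor, only types 2 and 3 occur in the algebras $B/\theta$. If it has no conjunctive factor, only types 2, 3, and 4 occur. This is [21, Proposition 3.1] combined with the description of strictly simple idempotent algebras [22]; see also [14].

**(B)** A finite simple algebra of type 2 or 3 has a unary polynomial $e$ with $e(e(y))=e(y)$ whose image has at least two elements and is an abelian group under a binary polynomial. Indeed, its minimal sets are polynomially equivalent to vector spaces or to the two-element Boolean algebra [20, Theorem 2.8 and Chapter 4].

**(C)** Let a finite algebra have a covering pair of type 2, 3, or 4. Then it has a unary polynomial $e$ with $e(e(y))=e(y)$ whose image $U$ contains two distinct elements, each of which is a two-sided unit on $U$ for some binary polynomial [20, Theorem 2.8, Lemmas 4.17 and 4.20].

## 3. CONDITIONING ON AUXILIARY SUBSETS

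Probabilities below refer to random choices made in the proofs. The data set is arbitrary. The letter $C$ denotes constants depending only on $q$.

Assume that $M(l)\le\eta\le1$ and $n\le L/2$. Let $x$ be a uniform object and $S$ an independent uniform $l$-subset. The minimax method, supplemented by the known outputs on $S$, gives a rule that guesses $v(x)$ from $x$, $S$, and $v|_S$. For every random $v\in R$ independent of $(x,S)$,

$$\mathsf P\{\text{the rule misses }v(x)\}\le\eta. \tag{3.1}$$

Choose a target $f$ and a correct method attaining $W(n)$. Let $T$ be a uniform $n$-subset and $u\in R$ the result of training on it. Put $\varepsilon=\mathsf E\,d(u,f)$. Then $u|_T=f|_T$ and $W(n)\le2\varepsilon$.

Let $S_1,S_2,\dots$ be uniform $l$-subsets, independent of each other and of $(T,u,x)$. Define

$$\Omega_s=(S_1,u|_{S_1},\dots,S_s,u|_{S_s}).$$

Write $h_2$ for binary entropy and put $h(z)=z\ln(eq/z)$, which increases on $[0,1]$.

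**Lemma 1.** *Let $s\ge1$, and let $D$ be a set of objects determined by $\Omega_s$. Suppose that always $\mathsf P\{T\cap D\ne\varnothing\mid\Omega_s\}\le\delta\le1/2$. Then*

$$\mathsf P\{x\in D\}\le\frac{l\,h(\varepsilon)+(s-1)\,l\,h(\eta)+h_2(\delta)}{(1-\delta)n}.$$

**Proof.** Fix a value of $\Omega_s$ and the corresponding set $D$. The event that $T$ avoids this set has unconditional probability at most $e^{-n|D|/L}$ and conditional probability at least $1-\delta$. Hence the Kullback–Leibler divergence of the conditional law of $T$ from its unconditional law is at least $(1-\delta)n|D|/L-h_2(\delta)$. Averaging gives

$$I(T;\Omega_s)\ge(1-\delta)\,n\,\mathsf P\{x\in D\}-h_2(\delta).$$

By the chain rule and subadditivity of entropy,

$$I(T;\Omega_s)\le\sum_{j=1}^sH(u|_{S_j}\mid\Omega_{j-1},S_j)\le l\sum_{j=1}^sH(u(x)\mid x,\Omega_{j-1}).$$

Fano's inequality with the guess $f(x)$ bounds the first entropy in the last sum by $h(\varepsilon)$. With the guess (3.1) based on $S_1$, it bounds each of the others by $h(\eta)$. ∎

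Thus few objects have the output $f(x)$ excluded by $\Omega_s$. It remains to count objects at which $u$ errs although $f(x)$ is still possible. If there are many, we shall use admissible operations to build a random target that violates (3.1).

## 4. A BOUND INDEPENDENT OF THE SIZE OF THE DATA SET

In this section, $\Gamma$ has constants and no monotone factor.

**Lemma 2.** *Let $B\subseteq Y$ be closed and $|B|\ge2$. There exist a unary $B$-polynomial $\varphi$, a binary $B$-polynomial $\circ$ with values in $U=\varphi(Y)$, and a map $y\mapsto\bar y$ from $U_0=U\cap B$ to an abelian group such that*

1. *the map $y\mapsto\overline{\varphi(y)}$ is nonconstant on $B$;*
2. *if $y,z\in U_0$, then $y\circ z\in U_0$ and $\overline{y\circ z}=\bar y+\bar z$;*
3. *if $y\in U\setminus U_0$ and $z\in U_0$, then $y\circ z$ and $z\circ y$ lie in $U\setminus U_0$.*

**Proof.** Take a maximal proper congruence $\theta$ of $B$, and let $\bar y$ be the class of $y$. By (A) and (B), the simple algebra $B/\theta$ has a polynomial retraction $e$ onto an abelian group of order $r\ge2$. Lift the addition of this group to a $B$-polynomial $+$ on $Y$.

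Among the unary $B$-polynomials inducing $e$, choose $\varphi$ with the smallest image on all of $Y$. Passing to an iterate, assume that $\varphi(\varphi(y))=\varphi(y)$. Then $U_0=\varphi(B)$. Put $y\circ z=\varphi(y+z)$. Properties 1 and 2 follow.

Fix $z\in U_0$, and let $\lambda(y)=y\circ z$. The $B$-polynomial $\lambda^r(\varphi(y))$ induces $e$ and takes values in $U$. By minimality, its image is $U$. Thus $\lambda$ permutes $U$. Since it preserves $U_0$, it also preserves $U\setminus U_0$. The same argument applies to $y\mapsto z\circ y$. ∎

For a closed set $V\subseteq R$, put $V_x=\{w(x):w\in V\}$. This subset of $Y$ is closed.

**Lemma 3.** *Let $V\subseteq R$ be closed, $g\in V$, and $f\in R$. Call $(x,S)$ free if*

$$f(x)\ne g(x),\qquad f(x)\in V_x,\qquad \{w(x):w\in V,\ w|_S=g|_S\}=V_x.$$

*If $M(l)\le\eta$, the fraction of free pairs is at most $(2q)^{q+1}\eta$.*

**Proof.** List $V$ as $w_1,\dots,w_N$. We construct random vectors $g_1,\dots,g_{q+1}\in R$, independently of $(x,S)$.

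Put $g_1=f$ and $g_2=g$, and draw independent uniform outputs $c_1,\dots,c_q$. For $k=2,\dots,q$, let $B_k$ be the closed set generated by $c_1,\dots,c_k$. If $|B_k|=1$, put $g_{k+1}=g$. Otherwise take the polynomials of Lemma 2 for $B_k$. Each of their constants is the value of an admissible operation at $(c_1,\dots,c_k)$. Replace it by the same operation applied to $(g_1,\dots,g_k)$. This turns $\varphi$ and $\circ$ into operations on $R$ that act separately at each object.

Using fresh fair coins, let $t_j$ be $w_j$ or $g$, and put

$$g_{k+1}=\bigl(\cdots\bigl(\varphi(g)\circ\varphi(t_1)\bigr)\circ\cdots\bigr)\circ\varphi(t_N). \tag{4.1}$$

Fix a free pair $(x,S)$. Since $V_x$ is closed and contains $f(x)$, it contains every $g_k(x)$. Let $A_k$ be the event that $|B_k|\ge k$ and $g_i(x)=c_i$ for all $i\le k$. Then $\mathsf P(A_2)=q^{-2}$. On $A_k$, we have $B_k\subseteq V_x$, and the operations in (4.1) act at $x$ exactly as in Lemma 2. Condition on values of $g_1,\dots,g_k,c_1,\dots,c_k$ for which $A_k$ holds. There are two cases.

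*Case 1: $\varphi(w_j(x))\notin U_0$ for some $j$.* Consider the last such $j$. If the preceding partial product lies in $U_0$, the choice $t_j=w_j$ moves it outside $U_0$. Otherwise, the choice $t_j=g$ keeps it outside. All later factors belong to $U_0$, so by property 3 they cannot bring it back. Hence $g_{k+1}(x)\notin B_k$ with probability at least $1/2$. In particular $k<q$, and $A_{k+1}$ has conditional probability at least $1/(2q)$.

*Case 2: all $\varphi(w_j(x))$ lie in $U_0$.* Choose $c\in B_k$ with $\overline{\varphi(c)}\ne\overline{\varphi(g(x))}$. Since the pair is free, some $w_j$ agrees with $g$ on $S$ and equals $c$ at $x$. Changing the coin for $t_j$ leaves $g_{k+1}|_S$ unchanged. By property 2, it changes $g_{k+1}(x)$. The rule in (3.1) therefore misses $g_{k+1}(x)$ with conditional probability at least $1/2$.

Case 1 can occur at most $q-2$ times. Thus Case 2 is reached with probability at least $q^{-2}(2q)^{-(q-2)}\ge(2q)^{-q}$. For each free pair, the probabilities of missing $g_3(x),\dots,g_{q+1}(x)$ consequently sum to at least $(2q)^{-q}/2$. By (3.1), the average of this sum over all pairs is at most $q\eta$. ∎

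**Theorem 4.** *Let $\Gamma$ have constants and no monotone factor. For every $\Gamma$-family, every data set, and $0<\eta\le1$, the inequality $M(l)\le\eta$ implies*

$$W(n)\le2(2q)^{q+2}\,\eta\qquad\text{whenever}\qquad 2ql\ln\frac{eq}{\eta}\le n\le\frac L2. \tag{4.2}$$

**Proof.** Use the notation of Section 3. We may assume that $\varepsilon\ge\eta$. Let $V^s$ consist of the elements of $R$ that agree with $u$ on $S_1\cup\dots\cup S_s$, with $V^0=R$. These sets are closed because $\Gamma$ has constants.

Put $D=\{x:f(x)\notin V_x^{q-1}\}$. This set is determined by $\Omega_{q-1}$. It is disjoint from $T$, since $u\in V^{q-1}$. Lemma 1 with $\delta=0$ gives

$$\mathsf P\{x\in D\}\le ql\,h(\varepsilon)/n\le\varepsilon/2.$$

Suppose that $u(x)\ne f(x)$ and $x\notin D$. The $q$ sets $V_x^0\supseteq\dots\supseteq V_x^{q-1}$ then have sizes between $2$ and $q$. Thus $V_x^s=V_x^{s+1}$ for some $s\le q-2$, and $(x,S_{s+1})$ is free for $V=V^s$ and $g=u$. For each $s$, apply Lemma 3 conditionally on $u,S_1,\dots,S_s$. We obtain

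$$\varepsilon\le\varepsilon/2+q(2q)^{q+1}\eta.$$

Together with $W(n)\le2\varepsilon$, this gives (4.2). ∎

## 5. DETECTABLE PAIRS AND THE LOGARITHMIC BOUND

Now $\Gamma$ is arbitrary and need not have constants.

**Definition 4.** An ordered pair $(a,b)$ of distinct outputs is *detectable* if, for every $m$, there is an admissible operation $F$ of $m+2$ arguments such that

$$F(a,b;\,b,\dots,b,a,b,\dots,b)\ne F(a,b;\,b,\dots,b)$$

for each of the $m$ possible positions of $a$ after the semicolon.

The definition places no restriction on $F$ when other outputs occur among its arguments, so they may mask the occurrence of $a$. We overcome this by repeating each argument a heavy-tailed number of times.

Put $\tau=L^{-3}$ and $N=\lceil100/\tau\rceil$. In the next two lemmas, $L$ is sufficiently large in terms of $q$.

**Definition 5.** Let $Z$ be a random output with law $\pi$, and let $\Sigma$ be a discrete random variable. The pair $(Z,\Sigma)$ is *$b$-stable* if $\pi(b)\ge0.9$ and the event $\mathcal G=\{\mathsf P(Z=b\mid\Sigma)\ge1/2\}$ satisfies

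$$\mathsf P(\mathcal G\mid Z=c)\ge1/2\quad\text{for all }c\ne b\text{ with }\pi(c)\ge\tau^2.$$

**Lemma 5.** *For a detectable pair $(a,b)$, there is a random admissible operation $\Phi$ of $N+2$ arguments with the following property. Let $(Z_j,\Sigma_j)$, $j\le N$, be copies of any $b$-stable pair with $\pi(a)\ge\tau$, independent of each other and of $\Phi$. Then every guess of $\Phi(a,b;Z_1,\dots,Z_N)$ from $\Phi,\Sigma_1,\dots,\Sigma_N$ is wrong with probability at least $1/(C\ln L)$.*

**Proof.** *Step 1: the construction.* Let $\mathcal D(t)$ be the discrete stable law with generating function $\exp(-t\sqrt{1-z})$ [23]. It gives mass $e^{-t}$ to zero, and its $r$-fold convolution is $\mathcal D(rt)$. It is the Poisson law with random mean $t^2/(2\xi^2)$, where $\xi$ is standard normal. In total variation distance,

$$\|\mathcal D(t)-\mathcal D(t')\|\le|\ln(t/t')|,\qquad\|\mathcal D(t)-(\mathcal D(t)+1)\|\le2/t, \tag{5.1}$$

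where $+1$ denotes a shift. For the first inequality, the derivative of the density of $\xi/t$ in $\ln t$ has $L^1$ norm $\mathsf E|\xi^2-1|\le2$. For the second, the distance between a Poisson law of mean $\lambda$ and its shift equals its largest atom, which is at most $\lambda^{-1/2}$.

Put $t_0=1/(100N)$. Given $t\in[t_0,100]$, draw independent lists $J_1,\dots,J_N$. Each has length distributed as $\mathcal D(t)$ and consists of independent uniform places in $\{1,\dots,m\}$. Choose $m$ so large that, with probability at least $0.995$, all entries are distinct and avoid any one prescribed place. It suffices to ensure this for $t=100$. Take $F$ from Definition 4 for this $m$.

Given also $i\in\{0,1,\dots,m\}$, define

$$\Phi(y',y'';y_1,\dots,y_N)=F(y',y'';z_1,\dots,z_m).$$

Here $z_i=y'$ if $i\ne0$. Any other place occurring in a list receives $y_j$, where $J_j$ is the first list containing it. The remaining places receive $y''$. We choose $\ln t$ uniformly on its interval. Independently, $i$ is zero with probability $1/2$ and is otherwise uniform on $\{1,\dots,m\}$.

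For now, fix $t$ and $i$. Put $\Xi_j=(Z_j,J_j)$ if $Z_j\ne b$ and $\pi(Z_j)\ge\tau^2$, and $\Xi_j=\varnothing$ otherwise. Form a word $z^*$ from $(b,\dots,b)$ by writing $a$ at place $i$ if $i\ne0$, and $Z_j$ at the places of $J_j$ whenever $\Xi_j\ne\varnothing$. Resolve conflicts between written symbols by a fixed order on $Y$. Let $G$ be the indicator of

$$F(a,b;z^*)\ne F(a,b;b,\dots,b),$$

and let $p_i(t)=\mathsf EG$. The word $z^*$ is the one used in evaluating $\Phi(a,b;Z_1,\dots,Z_N)$, except with probability at most $0.005+Nq\tau^2\le0.01$.

*Step 2: variance implies unpredictability.* Let $\psi$ be a square-integrable function of $\Xi_1$. Subtract a constant so that $\psi(\varnothing)=0$. On $\mathcal G$, the probability of $\Xi_1\ne\varnothing$ given $(\Sigma_1,J_1)$ is at most $1/2$. The Cauchy–Schwarz inequality and stability give

$$\mathsf E\operatorname{Var}(\psi\mid\Sigma_1,J_1)\ge\tfrac12\mathsf E(\psi^2;\mathcal G)\ge\tfrac14\mathsf E\psi^2\ge\tfrac14\operatorname{Var}\psi.$$

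So the squared maximal correlation of $\Xi_1$ and $(\Sigma_1,J_1)$ is at most $3/4$. The maximal correlation of a sequence of independent pairs is the largest of the individual ones [24]. Therefore, given all $\Sigma_j$ and $J_j$, the mean conditional variance of $G$ is at least $p_i(t)(1-p_i(t))/4$.

The error of any guess of a bit is at least its mean conditional variance. Hence, if $p_i(t)\in[1/8,7/8]$, any guess of the value of $\Phi$ errs with probability at least $7/256-0.01>0.01$.

*Step 3: enough parameters have large variance.* Condition on $Z_1,\dots,Z_N$. Let $r_c$ be the number of $j$ with $Z_j=c$ and $\Xi_j\ne\varnothing$. The total lengths of the lists carrying the symbols $c$ are independent, with laws $\mathcal D(tr_c)$. Their entries are independent and uniform. By (5.1),

$$|p_i(t)-p_i(t')|\le q\,|\ln(t/t')|. \tag{5.2}$$

At $t=t_0$, all lists are empty with probability at least $0.99$. Thus $p_0(t_0)\le0.01$, while $p_i(t_0)\ge0.99$ for $i\ne0$.

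Passing from $i=0$ to a uniform $i\ne0$ adds one to the number of entries carrying $a$. Also, $r_a\ge1$ except with probability at most $e^{-100}$. The second inequality in (5.1) gives

$$\Bigl|\frac1m\sum_{i=1}^mp_i(100)-p_0(100)\Bigr|\le0.03.$$

If $p_0(100)\ge1/4$, then $p_0$ takes the value $1/4$ somewhere. Otherwise, at least half of the indices $i\ne0$ have $p_i(100)\le3/4$, and each such $p_i$ takes the value $3/4$ somewhere. By (5.2), each of these functions stays in $[1/8,7/8]$ on an interval of length $1/(8q)$ in $\ln t$.

Consequently, $p_i(t)\in[1/8,7/8]$ with probability at least $1/(32q\ln(10^4N))$. Step 2 completes the proof. ∎

**Lemma 6.** *Let all pairs be detectable, $M(l)\le\eta$, and $f\in R$. Let $w$ have an arbitrary distribution on $R$. Call $(x,S)$ exposed if $\mathsf P\{w(x)=f(x)\}\ge\tau$ and $(w(x),w|_S)$ is $b$-stable for some $b\ne f(x)$. Then the fraction of exposed pairs is at most $C\eta\ln L$.*

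**Proof.** Fix $(a,b)$. Draw $\Phi$ from Lemma 5 and independent copies $g,w_1,\dots,w_N$ of $w$. Then

$$v=\Phi(f,g;w_1,\dots,w_N)\in R.$$

Consider an exposed pair with $f(x)=a$ and stable output $b$. We have $g(x)=b$ with probability at least $0.9$. Given such a $g$, the restriction $v|_S$ is determined by $\Phi$ and the $w_j|_S$. By Lemma 5, the rule in (3.1) misses $v(x)$ with probability at least $0.9/(C\ln L)$. Average over $(x,S)$, apply (3.1), and sum over $(a,b)$. ∎

**Theorem 7.** *Let every ordered pair of distinct outputs be detectable. For every $\Gamma$-family, every data set, and $1/L\le\eta\le1$, the inequality $M(l)\le\eta$ implies*

$$W(n)\le C\eta\ln L\qquad\text{whenever}\qquad 8l\ln(eqL)\le n\le\frac L2. \tag{5.3}$$

**Proof.** Bounded values of $L$ are covered by increasing $C$. We may also assume that $\varepsilon\ge\eta$.

Fix an object $x$, and let $\pi_s$ be the law of $u(x)$ given $\Omega_s$. Call step $s$ *unstable* if $\pi_s(b)\ge0.9$ for some $b$, but the pair $(u(x),u|_{S_{s+1}})$, conditioned on $\Omega_s$ and $S_{s+1}$, is not $b$-stable. To count unstable steps, put

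$$\Psi_s=\sum_{c\in Y}\ln(\pi_s(c)+\tau^2).$$

Each $\pi_s(c)$ is a martingale, so no summand increases in conditional expectation.

Condition on $\Omega_s$ and $S_{s+1}$ at an unstable step, and let $c$ violate stability. The event $\mathcal B=\{\pi_{s+1}(b)<1/2\}$ has probability $\beta\le0.2$ by Markov's inequality. Moreover, $\mathsf E(\pi_{s+1}(c);\mathcal B)>\pi_s(c)/2$. The ratio

$$\zeta=\frac{\pi_{s+1}(c)+\tau^2}{\pi_s(c)+\tau^2}$$

has mean one. Since $\pi_s(c)\ge\tau^2$, we have $\gamma:=\mathsf E(\zeta;\mathcal B)\ge(1/2+\beta)/2\ge\beta+0.15$. Jensen's inequality on $\mathcal B$ and its complement, followed by Pinsker's inequality, yields

$$\mathsf E\ln\zeta\le\beta\ln\frac\gamma\beta+(1-\beta)\ln\frac{1-\gamma}{1-\beta}\le-2(\gamma-\beta)^2<-\frac1{25}.$$

Let $\sigma$ be the first $s\ge1$ with $\pi_s(f(x))\le0.1$. For any $K$,

$$\mathsf P\{\sigma\le K\}\le\mathsf P\{u(x)\ne f(x)\}/0.9.$$

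The range of $\Psi$ has length at most $q\ln(1+L^6)$. Summing its expected decrements from $\sigma$ to $K$ gives

$$\mathsf E\,\#\{s:\sigma\le s\le K,\ s\text{ unstable}\}\le28q\ln(1+L^6)\,\mathsf P\{u(x)\ne f(x)\}. \tag{5.4}$$

Now take $K=\lceil112q\ln(1+L^6)\rceil$. Choose $x$ and $s\in\{1,\dots,K\}$ uniformly and independently. If $u(x)\ne f(x)$, at least one of four events occurs.

1. *$\pi_s(u(x))<0.9$.* By (3.1), $\mathsf E(1-\max_c\pi_s(c))\le\eta$. So the maximum is below $0.9$ with probability at most $10\eta$, and $u(x)$ differs from the most probable output with probability at most $\eta$. The total is at most $11\eta$.

2. *$\pi_s(f(x))<\tau$.* Let $D$ be the set of such objects. Since $u=f$ on $T$, Lemma 1 applies with $\delta=L\tau=L^{-2}$. Using $h(z)\le z\ln(eqL)$ for $z\ge1/L$, we bound the probability by $\varepsilon/4+K\eta/4+\eta$.

3. *Step $s$ is unstable and $s\ge\sigma$.* By (5.4), the probability is at most $\varepsilon/4$.

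4. *The pair $(x,S_{s+1})$ is exposed for the law of $u$ given $\Omega_s$.* By Lemma 6, the probability is at most $C\eta\ln L$.

Hence $\varepsilon\le\varepsilon/2+C\eta\ln L$, which gives (5.3). ∎

## 6. LOWER BOUNDS AND THE CLASSIFICATION

**Theorem 8.** *Suppose that the operation required in Definition 4 does not exist for some $a$, $b$, and $m$. Then, for every $L\ge2$, there are a $\Gamma$-family and a data set of size $L$ such that*

1. *some correct method has error at most $12mL^{-1/3}$ for every target and every $1\le l\le L/2$;*
2. *$W(n)\ge1/2$ for every $n\le L^{1/3}$.*

*Thus a bound of the form (5.3) holds for a language if and only if all its pairs are detectable.*

**Proof.** Split the objects into $r=\lceil L^{2/3}\rceil$ groups whose sizes differ by at most one. Call a set *sparse* if it meets each group at most once. For a sparse set $T$, let $u_T$ equal $a$ on $T$ and $b$ elsewhere. Let $R$ be the closed set generated by all $u_T$ and the constant vector $f\equiv a$.

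Any $v\in R$ has the form $F(f,(u_T)_T)$ with $F$ admissible. Put $c=F(a,b,\dots,b)$. Suppose that $v$ differs from $c$ at $m$ objects $x_1,\dots,x_m$ of one group. No sparse set contains two of them. Substitute a variable $y_i$ for all arguments indexed by sets containing $x_i$, and one further variable for the remaining arguments indexed by sets. This produces the operation required in Definition 4, a contradiction.

Therefore every $v\in R$ is within distance $\delta=mr/L\le2mL^{-1/3}$ of a constant vector.

Consider the method that finds a most frequent training output and returns the consistent element of $R$ closest to that constant. By Markov's inequality, it selects the constant associated with the target except with probability at most $2\delta$. When it does, its result is within $2\delta$ of the target, so its testing error is at most $4\delta$. This proves the first assertion.

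Two distinct uniform objects share a group with probability at most $1/r$. For $n\le L^{1/3}$, a uniform $n$-subset $T$ is therefore sparse with probability at least $1-n^2/(2r)\ge1/2$. In that case, $u_T$ agrees with $f$ on $T$ and differs from it everywhere else. ∎

**Theorem 9.** *For infinitely many $L$, there is a partial order on $L$ objects whose family of monotone binary algorithms satisfies*

$$M(\lceil\ln^3L\rceil)\le C/\ln L,\qquad W(n)\ge1/2\quad\text{for all }n\le L^{1/3}.$$

**Proof.** There are constants $\Delta$ and $\gamma>0$, and arbitrarily large graphs of degree at most $\Delta$, with the following property [25]. Every set containing at most half of the vertices has a closed neighborhood at least $1+\gamma$ times as large.

Take such a graph on $r$ vertices. Put $H=\lfloor\ln r/(3\ln(\Delta+1))\rfloor$ and $L=rH$, so that $H$ has order $\ln L$. The objects are pairs $(z,i)$ of a vertex and a layer $1\le i\le H$. Generate the order by $(z,i)<(z',i+1)$ whenever $z'$ equals or is adjacent to $z$.

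For a monotone algorithm, let $\alpha_i$ be the fraction of ones in layer $i$. This sequence is nondecreasing. If $\alpha_i\le1/2$, then $\alpha_{i+1}\ge(1+\gamma)\alpha_i$. If $\alpha_{i+1}\ge1/2$, then $1-\alpha_i\ge(1+\gamma)(1-\alpha_{i+1})$. Summing two geometric series gives

$$\sum_i\min(\alpha_i,1-\alpha_i)\le1+1/\gamma.$$

So every target is within $(1+1/\gamma)/H$ of one of the $H+1$ threshold functions of the layer. Minimize the empirical risk over these functions. By Hoeffding's inequality for sampling without replacement [26], the expected testing error for $l\le L/2$ is at most $C/H+C\sqrt{\ln(H+1)/l}$. This proves the bound on $M$.

For the target $f\equiv1$, return the least monotone algorithm equal to one on the training set. It has at most $nH(\Delta+1)^H\le nHr^{1/3}=o(L)$ ones. Its testing error tends to one. ∎

**Theorem 10.** *Let $\Gamma$ be a language with constants on a finite output set. Exactly one of the following cases holds.*

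1. *$\Gamma$ has no monotone factor. Then (4.2) holds for $\Gamma$ and all its factors.*
2. *$\Gamma$ has a monotone factor but no conjunctive factor. Then (5.3) holds for $\Gamma$ and all its factors. For a monotone factor, the multiplier $\ln L$ in the error cannot be replaced by $o(\ln L)$, even if $n=\lfloor L^{1/3}\rfloor$ and $l=\lceil\ln^3L\rceil$.*
3. *$\Gamma$ has a conjunctive factor. Then that factor has families with $M(1)\le24L^{-1/3}$ and $W(n)\ge1/2$ for all $n\le L^{1/3}$.*

*If $q=2$, or if $\Gamma$ contains all unary relations, the lower bounds in cases 2 and 3 hold for $\Gamma$ itself.*

**Proof.** A conjunctive factor is monotone, so the cases are exclusive and exhaustive. A factor of a factor is isomorphic to a factor of $\Gamma$. It therefore suffices to prove the upper bounds for $\Gamma$. Case 1 is Theorem 4.

In case 2, we show that every pair $(a,b)$ is detectable. Let $B$ be the closed set generated by $a$ and $b$. By (A) and (C), it has a polynomial retraction $e$ onto a set $U$, and some $w\in U$ with $w\ne e(a)$ is a two-sided unit on $U$ for a binary polynomial $\circ$. Write $w=G(a,b)$ with $G$ admissible, and put $\varphi(y)=e(G(a,y))$. Then $\varphi(b)=w$ and $\varphi(a)=e(a)$. The product

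$$\bigl(\cdots(\varphi(y_1)\circ\varphi(y_2))\circ\cdots\bigr)\circ\varphi(y_m)$$

equals $w$ when all arguments are $b$. It equals $e(a)$ when exactly one of them is changed to $a$. Each constant in this polynomial is the value of an admissible operation at $(a,b)$, so it has the form required in Definition 4. Theorem 7 applies.

The families in Theorem 9 are closed under all monotone operations. They are thus families of every monotone factor, which proves sharpness.

In case 3, a function $F(1,0;y_1,y_2)$ on the factor is one of $0$, $1$, $y_1$, $y_2$, and $y_1\wedge y_2$. None is sensitive to both variables at $(0,0)$. Apply Theorem 8 with $m=2$.

Finally, under either additional assumption, every two-element subset of $Y$ is closed. Choosing one representative from each class of a two-element factor gives an isomorphic copy of it inside $Y$. The examples transfer to this copy. ∎

## 7. PROBABILITY FUNCTIONALS AND PARTICULAR CONSTRAINTS

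**1.** Since the factors in (4.2) do not involve $L$, that bound passes to independent sampling. For a distribution $P$ on the objects, define $M_P(l)$ and $W_P(n)$ as in Definition 2, using independent training objects and the probability of error on a fresh object.

**Corollary.** *Let $\Gamma$ have constants and no monotone factor. For every $\Gamma$-family, every discrete distribution $P$, and $0<\eta\le1$, the inequality $M_P(l)\le\eta$ implies $W_P(n)\le C\eta$ for all $n\ge2ql\ln(eq/\eta)$.*

**Proof.** Choose data sets with $L\to\infty$ whose empirical distributions converge to $P$ in total variation. For fixed $r$, the law of $r$ objects drawn without replacement converges to $P^r$ in total variation. Uniformly over methods and targets, this gives $M(l)\le M_P(l)+o(1)$ and $W_P(n)\le W(n)+o(1)$. Apply Theorem 4 with $\min(2\eta,1)$ in place of $\eta$. ∎

**2.** Case 1 includes every language with constants that has an admissible Mal'tsev operation, meaning $F(y,z,z)=F(z,z,y)=y$. Such an operation cannot be monotone on two elements. This covers linear equations over a finite field. It also covers symmetry constraints $u(x')=\sigma(u(x))$, with $\sigma$ a permutation of $Y$: take $F(y_1,y_2,y_3)=y_3$ if $y_1=y_2$, and $y_1$ otherwise.

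For binary outputs, case 1 also includes exclusion rules of any length, which forbid all objects of a given set from having output one. They are preserved by the nonmonotone operation $y_1\wedge(y_2\vee\neg y_3)$.

Exclusion rules show that the factor $\ln(1/\eta)$ is necessary in general. Take $r$ equiprobable objects, at most one of which has output one. Then $M_P(l)\le e^{-l/r}/r$. For the zero target and large $r$, the coupon collector bound gives $W_P(n)\ge1/(2r)$ for $n\le(r\ln r)/2$. Given $C\ge1$, take $l=\lceil r\ln(4C)\rceil$ and $\eta=1/(4Cr)$. Then $W_P(n)\le C\eta$ requires $n$ of order $l\ln(1/\eta)$ as $r\to\infty$.

**3.** Monotonicity with linearly ordered outputs and constants belongs to case 2, alone or combined with Lipschitz conditions on integer outputs. The two lowest outputs form a monotone factor. The median of three is admissible, and it is not a conjunction on any two-element factor. The same argument applies to the language of all binary clauses with at most two literals.

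In particular, consider the monotone families singled out in [1]. On every partial order and every data set, each correct monotone method is optimal within the logarithmic factors of (5.3), whatever the VC-dimension. Horn rules belong to case 3. There, two correct methods can differ by a power of $L$, so the localizing ability of the method is indispensable.

**4.** The results concern finitely many outputs and targets that satisfy the constraints. They compare errors in the worst case over targets on each fixed data set. Theorems 7 and 8 give the boundary between logarithmic and polynomial loss for every language. The boundary between constant and logarithmic loss is determined for languages with constants up to passage to factors, and exactly when $q=2$ or all unary relations are present. Locating it on the original outputs of every language remains open.
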